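# Knapsack/Partition Problems with Bounded Multiplicities: Tight Bounds on the Number of Cost Evaluations

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that $b$ identical objects are to be split, at least total cost, into groups with sizes between $\ell$ and $u$. A group of size $j$ costs $c(j)$, where $c$ is convex or concave. Orlin showed that $O(\log u)$ steps suffice in the convex case. We show that no such bound survives a limit on the number of groups of each size. Our measure is the worst-case number of evaluations of $c$ needed to find an exact optimum. If each size may be used at most $m\ge1$ times, this number is $\Theta(\sqrt{u/m}+\log u)$ in both cases. In terms of $b$, for groups of distinct sizes, it is $\Theta(b^{1/3})$ in the convex case and $\Theta(b^{1/2})$ in the concave case. If an arbitrary set of sizes may be forbidden, it is $u^{1-o(1)}$. These lower bounds also hold for randomized algorithms.

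---

Let $x_j$ be the number of groups of size $j$ in a partition of $b$ identical objects. Suppose that each such group costs $c_j=c(j)$ and that at most $m_j$ of them are allowed. A cheapest partition solves the following bounded knapsack problem, in which $1\le \ell<u$.

$$
\begin{aligned}
\text{Minimize}\quad & \sum_{j=\ell}^u c_jx_j\\
\text{subject to}\quad & \sum_{j=\ell}^u jx_j=b, \qquad\qquad\qquad\qquad \text{(B)}\\
& 0\le x_j\le m_j,\quad x_j \text{ integer}.
\end{aligned}
$$

For example, $m_j$ may be the stock of containers that hold exactly $j$ objects. If every $m_j$ is 1, then B asks for a cheapest partition of $b$ into distinct parts.

Orlin [7] studied the problem without the upper bounds $m_j$. He solved it in $O(\log u)$ steps for convex $c$, and in $O(\min(\ell,\ b/u,\ b/\ell-b/u,\ u-\ell))$ steps for concave $c$. In both cases, the best partition into a prescribed number $M$ of groups does not depend on $c$. In the convex case its cost is also convex in $M$.

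This note determines how far those results extend to B. When every $m_j$ is positive, the best partition into $M$ groups is still independent of $c$, but choosing $M$ becomes expensive. When some $m_j$ may be zero, even knowing $M$ does not help. The worst-case numbers of evaluations are as follows.

| Upper bounds | Convex $c$ | Concave $c$ |
|---|---|---|
| all $m_j\ge m\ge 1$ | $\Theta(\sqrt{u/m}+\log u)$ | $\Theta(\sqrt{u/m}+\log u)$ |
| all $m_j=1$, in terms of $b$ | $\Theta(b^{1/3})$ | $\Theta(b^{1/2})$ |
| $m_j=0$ allowed | $u^{1-o(1)}$ | $u^{1-o(1)}$ |

Our concave example for the first two rows has $\ell=1$ and $u=b$, a case that Orlin solves in $O(1)$ steps when there are no upper bounds.

We know of no earlier bound on the evaluations needed for B with general convex or concave costs, apart from the trivial $u-\ell+1$. Došlić [5] solved one case explicitly, namely maximizing the product of distinct parts. For general bounded knapsack problems, Chen, Lian, Mao and Zhang [3] showed that the difference between the greedy solution and an optimal one is concentrated on $\tilde O(\sqrt u)$ weights. Their algorithm reads all the costs. Without upper bounds, the concave case reduces by Orlin's Lemma 4 to the vertices of a planar integer hull, and these are known to be few [4, 6]. We claim nothing new for that case.

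The midpoint argument in Lemma 2 adapts an idea of Hayes and Larman [6]. The last section uses Behrend's sets [2]. Their use to force consistent choices in a subset sum is also known; see Abboud, Bringmann, Hermelin and Shabtay [1].

An algorithm is given $\ell,u,b$ and the $m_j$, and is told whether $c$ is convex or concave. An *evaluation* reveals one real number $c_j$. The algorithm must return an optimal $x$, but need not return its cost. A randomized algorithm must succeed with probability at least $2/3$ on every input, and we count its expected evaluations. Bounds in terms of $u$ refer to the worst instance with sizes at most $u$, and bounds in terms of $b$ to the worst instance with at most $b$ objects. All implied constants are absolute.

## The Convex Case

In Lemmas 1–3, $c$ is convex and $m_j\ge m\ge1$ for all $j$. List $m_j$ *items* of each size $j$, in the order $w_1\le\dots\le w_N$. Consecutive sizes in this list differ by at most 1. Feasibility does not depend on $c$, so we assume that B is feasible and that $0<b<\sum_i w_i$.

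Call $M$ *admissible* if
$$w_1+\dots+w_M\le b\le w_{N-M+1}+\dots+w_N .$$
The admissible values form an interval in $[1,N-1]$, and every feasible solution has an admissible number of groups.

For admissible $M$, let $s\ge1$ be the least index with $w_{s+1}+\dots+w_{s+M}\ge b$, and let $t=s+M$. We call $R(M)=\{s,\dots,t\}$ the *run* of $M$, and put
$$h(M)=w_s+\dots+w_t-b,\qquad p(M)=w_s,\qquad q(M)=\max(w_t,\ell+1).$$
Then $w_s\le h(M)\le w_t$, and the second inequality is strict if $s\ge2$. In particular $p(M)<q(M)$ always. Deleting one item of size $h(M)$ from the run gives a feasible solution $x(M)$ with $M$ groups. Let $z(M)$ be its cost.

Suppose that $M+1$ is also admissible. Since $w_s+\dots+w_t>b$, we have $s(M)\ge2$ and $s(M+1)<s(M)$, and hence $t(M+1)\le t(M)$. Thus $p$ and $q$ are nonincreasing in $M$. Moreover $p\le h<q$, except possibly at the largest admissible value.

**LEMMA 1.** The solution $x(M)$ is optimal among the solutions with $M$ groups.

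**PROOF.** Let $y_1\le\dots\le y_M$ be its sizes, so that $y_i$ is $w_{s+i-1}$ or $w_{s+i}$. Let another solution use items $a_1<\dots<a_M$, of sizes $y_i'$. Since $a_i-i$ is nondecreasing, there is an $i_0$ such that $y_i'\le y_i$ for $i\le i_0$ and $y_i'\ge y_i$ for $i>i_0$.

Put $\theta=y_{\max(i_0,1)}$. By convexity there is a $\sigma$ such that $c(j)-\sigma j$ is nonincreasing up to $\theta$ and nondecreasing afterwards. Hence $c(y_i')-\sigma y_i'\ge c(y_i)-\sigma y_i$ for every $i$. Summing over $i$ proves the lemma. □

It remains to minimize $z(M)$. Let $\lambda(M)j+\mu(M)$ be the affine function of $j$ that agrees with $c$ at $p(M)$ and $q(M)$. Two evaluations determine it.

**LEMMA 2.** Let $M_0$ be admissible and let $L=q(M_0)-p(M_0)$. Let $J$ consist either of all admissible $M\ge M_0$ or of all admissible $M\le M_0$. Suppose that $\mu(M_0)(M-M_0)\ge0$ on $J$. Then $O(\sqrt{L/m}+\log 2L)$ evaluations suffice to find a minimizer $M$ of $z$ on $J$, together with $z(M)-z(M_0)$.

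**PROOF.** Write $p_0,q_0,\lambda,\mu$ for the values at $M_0$. Put $\delta=1+\lceil\sqrt{2L/m}\,\rceil$, so that $m\delta(\delta-1)/2\ge L$. Evaluate $c$ at $h(M_0)$ and at all sizes within $2\delta$ of $p_0$ or $q_0$.

Let $M^*$ be the minimizer on $J$ nearest to $M_0$. We shall determine $z(M)-z(M_0)$ on a subset of $J$ that contains $M_0$ and $M^*$. For the analysis, assume $M^*\ne M_0$, so that $z(M^*)<z(M_0)$.

*Step 1: the ends of the run move little.* The function $g_j=c_j-\lambda j-\mu$ is nonpositive on $[p_0,q_0]$ and nonnegative elsewhere. For a feasible $x$, let $d_j(x)=m_j-x_j$ if $p_0<j<q_0$, and let $d_j(x)=x_j$ otherwise. Then
$$\sum_j c_jx_j=\lambda b+\mu\sum_jx_j+\sum_{p_0<j<q_0}m_jg_j+\sum_j|g_j|\,d_j(x).$$

Let $\gamma$ be the maximum of $|g_j|$ on $[p_0,q_0]$. The last sum is at most $\gamma$ for $x(M_0)$. It is therefore less than $\gamma$ for $x^*=x(M^*)$, and so $\gamma>0$. Put $\rho_j=\min(|j-p_0|,|j-q_0|)$. Convexity gives $|g_j|\ge\gamma\rho_j/L$ for every $j$, whence
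$$\sum_j\rho_j\,d_j(x^*)<L. \tag{1}$$

If $L\le2\delta$, then by (1) both $x^*$ and $x(M_0)$ use only sizes already evaluated. We choose the best $x(M)$, $M\in J$, with this property and are done.

Suppose now that $L>2\delta$. We claim that $M=M^*$ satisfies
$$|p(M)-p_0|\le\delta,\qquad |q(M)-q_0|\le\delta. \tag{2}$$
Let $M^*>M_0$, so that $p(M^*)\le p_0$ and $q(M^*)\le q_0$. If $q(M^*)<q_0-\delta$, then $x^*$ omits the sizes $q_0-1,\dots,q_0-\delta$. These contribute at least $m\delta(\delta+1)/2\ge L$ to (1), which is impossible. So $q(M^*)\ge q_0-\delta>p_0+\delta$.

If now $p(M^*)<p_0-\delta$, then $x^*$ contains all items of sizes $p_0-1,\dots,p_0-\delta$, with at most one exception. These contribute at least $m\delta(\delta+1)/2-\delta\ge L$, which is again impossible. The case $M^*<M_0$ is the mirror image.

*Step 2: $M^*$ is a record.* The values $M\in J$ satisfying (2) form an interval $W$, which we traverse starting from $M_0$. On $W$ we have $q(M)=w_{t(M)}$. For $M\in W$, the runs $R(M)$ and $R(M_0)$ differ only in sizes already evaluated. Thus one evaluation, at $h(M)$, determines $z(M)-z(M_0)$.

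Call $M\in W$ a *low record* if $h(M)$ is smaller than all earlier values of $h$, and a *high record* if it is larger than all of them. Write
$$z(M)=\lambda b+G(M)-g_{h(M)},\qquad G(M)=\mu M+\sum_{i\in R(M)}g_{w_i}.$$
Along $W$, the items entering the run have sizes outside $(p_0,q_0)$, and the items leaving it have sizes in $[p_0,q_0]$. Also $\mu M$ does not decrease. Hence $G$ does not decrease.

If $M^*$ were not a record, then $h(M^*)$ would lie between two earlier values of $h$, possibly with equality. Since $-g$ is concave, some earlier $M$ would have $z(M)\le z(M^*)$. This contradicts the choice of $M^*$.

*Step 3: $M^*$ is not a midpoint.* Divide $W$ into *phases*, the maximal intervals on which $(p,q)$ is constant. If the largest admissible value lies in $W$, make it a phase by itself. There are at most $2\delta+2$ phases.

Within a phase, the run has $\alpha$ items of size $p$, $\beta$ items of size $q$, and all items of intermediate size. Both $\alpha+\beta-M$ and $p\alpha+q\beta-h(M)$ are constant. It follows that
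$$h(M)\equiv pM+\text{constant}\pmod{q-p}. \tag{3}$$
It also follows that $z(M)+c_{h(M)}$ is an affine function of the point $(M,h(M))$.

Call $M$ a *midpoint* if this point is the average of the points of two other members of its phase. If $M^*$ were a midpoint, concavity of $-c$ would make both of those members minimizers. One of them is earlier than $M^*$, a contradiction.

*Step 4: few candidates remain.* Records and midpoints can be identified without evaluations. We evaluate $c$ at $h(M)$ for every record $M$ that is not a midpoint. The first and last records of each kind in each phase account for $O(\delta)$ evaluations.

Let $M_2$ be any other low record that is not a midpoint. The preceding and following low records, $M_1$ and $M_3$, lie in its phase. Write $h_i=h(M_i)$, $\Delta=M_2-M_1$ and $\Delta'=M_3-M_2$. Throughout this phase $p\le h<q$, so (3) determines $h$.

If $|\Delta'|<|\Delta|$, then $h(M_1+\Delta')=h_1-h_2+h_3$, because this number lies strictly between $h_3$ and $h_1$. There would then be a low record strictly between $M_1$ and $M_2$. Hence $|\Delta|\le|\Delta'|$, and $M_2+\Delta$ lies in the phase.

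If $2h_2-h_1\ge p$, then (3) gives $h(M_2+\Delta)=2h_2-h_1$, and $M_2$ is a midpoint. Therefore $2h_2-h_1<p\le p_0+\delta$, that is,
$$h_2-(p_0+\delta)<\tfrac12\bigl(h_1-(p_0+\delta)\bigr).$$

The values of $h$ at low records decrease along all of $W$. So at most $1+\log_2L$ of these records, over all phases together, have $h>p_0+\delta$. For the rest, $h$ is within $\delta$ of $p_0$ and has already been evaluated.

For high records, the same argument gives $2h_2-h_1\ge q\ge q_0-\delta$. Here the quantity $q_0-\delta-h$ is at least halved each time, and the count is the same. □

**LEMMA 3.** If $M$ and $M+1$ are admissible, then $x(M)$ and $x(M+1)$ differ in at most $6+4\sqrt{q(M)/m}$ coordinates.

**PROOF.** Let $S=R(M+1)\setminus R(M)$ and $T=R(M)\setminus R(M+1)$. These are intervals of indices, $S$ lies to the left of $T$, and $|S|=|T|+1$. If $\theta$ is the largest size in $S$, then
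$$\sum_{i\in S}(\theta-w_i)+\sum_{i\in T}(w_i-\theta)=\theta+h(M)-h(M+1)\le2q(M).$$
All terms on the left are nonnegative. If $S$ or $T$ has $a\ge2$ different sizes, it contains every item of its $a-2$ inner sizes. These contribute at least $m(a-2)^2/2$, so $a\le2+2\sqrt{q(M)/m}$. The two deleted items account for at most two further coordinates. □

Our lower bounds come mostly from ties. Let $e_j$ denote the $j$th unit vector.

**LEMMA 4.** Let $c$ be convex, let the $m_j$ be arbitrary, and let $X$ be the set of optimal solutions.

(i) Let $S$ be a set of sizes. Suppose that for each $j\in S$ the coordinate $x_j$ is not constant on $X$, and that $c\pm\varepsilon e_j$ are convex for small $\varepsilon>0$. Then every randomized algorithm makes at least $|S|/3$ expected evaluations on $c$.

(ii) Suppose that $c$ is strictly convex. A deterministic algorithm that may ask for arbitrary linear combinations of the $c_j$ needs at least $\dim\operatorname{aff}X$ questions.

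Both statements also hold with "concave" in place of "convex".

**PROOF.** (i) For small $\varepsilon$, the optimal solutions for $c+\varepsilon e_j$ are the members of $X$ with least $x_j$. Those for $c-\varepsilon e_j$ are the members with greatest $x_j$. These sets are disjoint.

Whenever the algorithm, run on $c$, does not evaluate $c_j$, the same random choices give the same output on both perturbations. That output is wrong for at least one of them. So this event has probability at most $2/3$. Now sum over $j\in S$.

(ii) If fewer questions are asked on $c$, some nonzero vector $v$ parallel to $\operatorname{aff}X$ is orthogonal to all of them. The function $v\cdot x$ is not constant on $X$. The convex costs $c\pm\varepsilon v$ then produce the same answers but have disjoint sets of optimal solutions. □

**LEMMA 5.** Let $k\ge1$ and $a=k(k+1)$. Take $\ell=a-k$, $u=a+k$, $b=ka+a/2$, all $m_j=1$, and $c_j=j^2+a^2$. There are exactly two feasible solutions. They have equal cost and differ in all $2k+1$ coordinates.

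**PROOF.** We have
$$(a-k)+\dots+(a-1)+a=b=(a+1)+\dots+(a+k).$$
The left side uses the $k+1$ smallest sizes and the right side uses the $k$ largest, so there is no other solution. The difference of their costs is $\sum_{i=1}^k4ai-c_a=2a^2-2a^2=0$. □

**THEOREM 1.** Let $c$ be convex.

(i) If all $m_j\ge m\ge1$, then B can be solved deterministically with $O(\sqrt{u/m}+\log u)$ evaluations.

(ii) If all $m_j=1$, then the worst-case number of evaluations is $\Theta(b^{1/3})$, with or without randomization.

**PROOF.** (i) If $\mu\ge0$ at the smallest admissible value, or $\mu\le0$ at the largest, one application of Lemma 2 suffices.

Otherwise, note that $\mu(M)$ depends only on the pair $(p(M),q(M))$. There are at most $2u$ such pairs, each occurring on an interval of $M$. Bisection over these intervals uses $O(\log u)$ evaluations and finds an $M$ with $\mu(M)<0\le\mu(M+1)$. Apply Lemma 2 downward from $M$ and upward from $M+1$. Then determine $z(M+1)-z(M)$ by Lemma 3. The two minimizers can now be compared, and the better one solves B by Lemma 1.

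(ii) Here every admissible $M$ satisfies $q(M)-p(M)=M\le\sqrt{2b}$ and $p(M)\le b/M$. So bisection uses $O(\log b)$ evaluations and Lemma 2 uses $O(b^{1/4})$. The final comparison uses at most
$$\min\bigl(2M+1,\ 6+4\sqrt{b/M+M}\,\bigr)=O(b^{1/3}).$$
The lower bound follows from Lemmas 4 and 5, since $b=\Theta(k^3)$ there. □

The difficulty persists when the algorithm can inspect a description of $c$.

**COROLLARY.** Let all $m_j=1$, and let $c$ be a convex function given by a Boolean circuit acting on the binary digits of $j$. It is NP-hard to find the number of groups in an optimal solution. The same holds for concave $c$.

**PROOF.** Given a formula in $n$ variables, take $k=2^n$ in Lemma 5 and multiply $c$ by 4. Add 1 to $c_a$. For $1\le i\le k$, add 2 to $c_{a+i}$ if the $i$th assignment satisfies the formula. All second differences remain at least 4. The optimum is unique, and it has $k+1$ groups exactly when the formula is satisfiable. For the concave cost $-c$, it has $k$ groups exactly in that case. □

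## The Concave Case

The substitution $x_j\mapsto m_j-x_j$ replaces $c$ by $-c$ and $b$ by $\sum_j jm_j-b$. It leaves $\ell,u$ and the $m_j$ unchanged. We call it *complementation*. It makes the convex and concave cases equivalent for bounds in terms of $u$ and $m$, although not for bounds in terms of $b$.

The example of Lemma 5 would be easy if the total cost of a partition could be requested in one question. The next example is hard even then, because it has many independent optimal solutions.

**LEMMA 6.** Let $m\ge1$ and $n\ge2$. Take $\ell=1$, $u=b=mn(n+1)/2$, and all $m_j=m$. There is a strictly concave cost for which B has $n$ affinely independent optimal solutions, and at least $2n-1$ coordinates are not constant on these solutions.

**PROOF.** For $0\le p\le n$, put $h_p=m\sum_{j=p+1}^nj$. For $p<n$, let $x^p$ consist of $m$ groups of each size $1,\dots,p$ and one group of size $h_p$. For $m=1$ and $n=4$, these are the partitions
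$$10,\qquad 1+9,\qquad 1+2+7,\qquad 1+2+3+4 .$$
Only $x^p$ uses the size $h_p$, so these $n$ solutions are affinely independent. They disagree at the $2n-1$ sizes $1,\dots,n-1,h_0,\dots,h_{n-1}$. We shall make them all optimal.

Put $f(j)=-(n-j)^2$ for $j=1,\dots,n$. The ratio $f(j)/j$ is strictly increasing on this range. Let $\psi$ be the continuous function on $[0,b]$ with $\psi(0)=0$ and with slope $f(p)/p$ on $[h_p,h_{p-1}]$ for $p=1,\dots,n$. Then $\psi(n)=0=f(n)$, and we extend $f$ by setting $f(j)=\psi(j)$ for $j\ge n$. The first $mn$ items have sizes $1,\dots,n$ and total size $b$. By construction,
$$f(w_{i+1}+\dots+w_{mn})=f(w_{i+1})+\dots+f(w_{mn})\qquad(0\le i<mn). \tag{4}$$

Let $T=\{1,\dots,n\}\cup\{h_0,\dots,h_{n-1}\}$. The function $f$ is linear between consecutive points of $T$, and its slope drops strictly at each inner point of $T$. For consecutive points $a<a'$ of $T$ and $a\le j\le a'$, put
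$$c_j=f(j)+\varepsilon(j-a)(a'-j).$$
For small $\varepsilon>0$, the cost $c$ is strictly concave. Also $c\ge f$, with equality on $T$. By (4), every $x^p$ costs $C=f(w_1)+\dots+f(w_{mn})$.

By Lemma 1 and complementation, some optimal solution consists of an initial segment of the item list, a final segment, and one further item. The last item has size $b$, so the final segment is empty. The solution therefore consists of items $1,\dots,i$, with $i<mn$, and one item of size $w_{i+1}+\dots+w_{mn}$. By (4) and $c\ge f$, it costs at least $C$. Hence every $x^p$ is optimal. □

For large $m$ the logarithmic term dominates. It is needed for the usual reason, which we verify for completeness.

**LEMMA 7.** Let $K\ge3$, $\ell=1$, $u=K$, $b=2K^2$, and all $m_j\ge b$. For convex costs, every randomized algorithm needs $\Omega(\log K)$ evaluations.

**PROOF.** For $r=1,\dots,K$, consider the convex cost that equals $2^{K-j}$ for $j<r$, zero at $r$, and $2^j$ for $j>r$. The upper bounds are redundant. Thus $z(M)=M\tilde c(b/M)$ for $2K\le M\le b$, where $\tilde c$ interpolates $c$ linearly.

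As a function of real $M$, this expression is convex and nonnegative, and it vanishes only at $b/r$. So every optimal solution has $|M-b/r|<1$. The numbers $b/r$ are more than 2 apart, and hence an optimal solution identifies $r$.

Each evaluation has at most three possible answers. If the expected number of evaluations is at most $E$ on every input, then allowing only $6E$ of them leaves success probability at least $1/2$. Averaging over $r$ gives $3^{6E}\ge K/2$. □

**THEOREM 2.**

(i) For convex costs, and also for concave costs, the worst-case number of evaluations over instances with all $m_j\ge m\ge1$ is $\Theta(\sqrt{u/m}+\log u)$. The lower bound holds for randomized algorithms and with all $m_j=m$.

(ii) In either case, if $u\ge3m$ and all $m_j=m$, a deterministic algorithm needs $\Omega(\sqrt{u/m})$ questions in the worst case, even if each question returns an arbitrary linear combination of the $c_j$.

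(iii) For concave costs with all $m_j=1$, the worst-case number of evaluations is $\Theta(b^{1/2})$, with or without randomization.

**PROOF.** The upper bound in (i) follows from Theorem 1 and complementation. Discarding the sizes above $b$ then gives the upper bound in (iii).

For $u\ge3m$, apply Lemmas 4 and 6 with the largest $n$ such that $mn(n+1)/2\le u$. Together with complementation, this gives (ii), the lower bound in (iii), and the bound $\Omega(\sqrt{u/m})$ in (i). For $u<3m$ that term is bounded.

If $m<\sqrt u$, then $\log u=O(\sqrt{u/m})$. If $m\ge\sqrt u$, then Lemma 7 with $K=\lfloor u^{1/4}/2\rfloor$ gives $\Omega(\log u)$, and complementation transfers it to concave costs. □

## The Case of Forbidden Sizes

We now allow $m_j=0$. We construct an instance with $u^{1-o(1)}$ feasible solutions, all of the same cost and with the same number of groups. Each solution carries a label $a$. One of its groups costs $2a^2$. The others lie where $c$ is linear, and they cancel this cost one digit at a time.

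Let $d$ be large, and put
$$r=2d+1,\qquad k=2r,\qquad D=k2^d,\qquad K=D^d .$$
Following Behrend [2], consider the integers in $[0,K)$ whose base-$D$ digits are all less than $2^d$. Classify them by the sum of the squares of their digits, and let $A$ be a largest class. Then $|A|\ge2^{d^2}/(d4^d)$. For members of $A$,
$$a_1+\dots+a_k=ka_0\quad\text{implies}\quad a_1=\dots=a_k=a_0. \tag{5}$$
Indeed, no carries occur, and a point of a sphere is an average of points of that sphere only trivially.

For $a\in A$, write $a^2=\sum_{i=2}^rf_i(a)D^{i-2}$ with integer digits $0\le f_i(a)<D$. Put $f_1(a)=-\sum_{i=2}^rf_i(a)$, and set
$$F=rD,\qquad Q=2kF,\qquad H=(k+2)kQK .$$
Note that $|f_i(a)|\le F$. For $1\le i\le r$, define
$$v(i,a)=Qa+F-f_i(a),\qquad v(-i,a)=Qa+F+f_i(a),$$
and define $v(0,a)=kQ(K-a)$. All these numbers lie in $[0,kQK]$.

With $o_i=4^k+2^{i+r}$, the *permitted sizes* are
$$j(i,a)=Ho_i+v(i,a)\qquad(-r\le i\le r,\ a\in A).$$
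Let $b=H\sum_io_i+kQK+kF$. Give the permitted sizes any positive upper bounds, and set $m_j=0$ for all other sizes.

**LEMMA 8.** The feasible solutions are exactly the partitions $x^a=\{j(i,a):-r\le i\le r\}$ with $a\in A$.

**PROOF.** Each $x^a$ has total size $b$. Conversely, every permitted size exceeds $4^kH$, while $b<(k+2)4^kH$. So a feasible solution has at most $k+1$ groups, and their $v$-values total less than $H$. Dividing by $H$ with remainder shows that their $o$-values total $(k+1)4^k+2^{k+1}-1$ and their $v$-values total $kQK+kF$.

Since $k(4^k+2^k)<(k+1)4^k$, there are exactly $k+1$ groups. We thus have $k+1$ powers of two with sum $2^{k+1}-1$. This number has $k+1$ binary ones, so the powers are distinct. Hence there is exactly one group $j(i,a_i)$ for each $i$.

The equation for the $v$-values now gives
$$Q\,\Bigl|\sum_{i\ne0}a_i-ka_0\Bigr|\le kF<Q .$$
So $\sum_{i\ne0}a_i=ka_0$, and by (5) all the $a_i$ are equal. □

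**THEOREM 3.** Suppose that $m_j=0$ is allowed. For convex costs, and also for concave costs, every randomized algorithm needs
$$u\cdot2^{-O(\sqrt{\log u}\,\log\log u)}=u^{1-o(1)}$$
evaluations in the worst case. This holds even if every permitted size may be used without limit and the number of groups is given.

**PROOF.** Cut the real line at the points $Ho_i-2$, for $-r<i\le r$, and number the pieces $-r,\dots,r$ from left to right. Each size $j(i,a)$ lies in piece $i$, at distance at least 2 from its ends. On piece 0, put
$$c(Ho_0+v)=2\Bigl(K-\frac v{kQ}\Bigr)^2,$$
so that $c(j(0,a))=2a^2$.

Let $\Lambda$ exceed the absolute slope of this quadratic throughout piece 0. Put $\sigma_1=\Lambda$ and $\sigma_i=\Lambda+D^{i-2}$ for $2\le i\le r$. Extend $c$ continuously, with slope $\sigma_i$ on piece $i$ and slope $-\sigma_i$ on piece $-i$. The result is convex. Since $\sum_if_i(a)=0$, we have $\sum_{i=1}^r\sigma_if_i(a)=a^2$. Up to a constant independent of $a$, the cost of $x^a$ is therefore
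$$2a^2+\sum_{i=1}^r\sigma_i\bigl(v(i,a)-v(-i,a)\bigr)=2a^2-2\sum_{i=1}^r\sigma_if_i(a)=0 .$$

By Lemma 8, all feasible solutions are optimal, both for $c$ and for $-c$, and all have $k+1$ groups. Only $x^a$ uses the size $j(0,a)$. The second differences of $c$ are positive at that size and at its two neighbors, so a small change there preserves convexity. Lemma 4 now shows that $|A|/3\ge2^{d^2-O(d)}$ evaluations are needed.

The largest permitted size lies between $2^{d^2}$ and $3\cdot4^kH=2^{d^2+O(d\log d)}$. Given $u$, take the largest $d$ for which it is at most $u$. Then $\log_2u=d^2+O(d\log d)$, which gives the stated bound. □

Evaluating every $c_j$ always suffices, so the exponent in Theorem 3 is best possible. We do not know whether $o(u)$ evaluations always suffice.
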